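\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\YES}{\mathsf{YES}}
\newcommand{\NO}{\mathsf{NO}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{{\bf Sharp Density Thresholds for Low-Rank Matrix Completion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Completing a symmetric partial matrix to a matrix of low rank is $\NP$-hard, even when a completion of constant rank $d$ and coherence at most $\mu$ is promised. Chawin and Haviv (2025) proved this with slack in both the rank and the entries, for completions that are positive semi-definite and for completions with bounded entries. We ask how much of every row can be revealed before such hardness results fail.

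Suppose that at most a $\frac{\kappa}{\mu d}$ fraction of each row is missing. We show that both problems are solvable in polynomial time if $\kappa<2$ and are $\NP$-hard if $\kappa \geq 2$. This holds for every fixed $d \geq 2$, every constant slack in the rank, and every fixed additive error below $\frac34$, which we require to be positive in the bounded case. The algorithm works well past the point $\kappa=\frac12$ at which completions cease to be unique. The hardness uses the recent $\NP$-hardness of coloring $3$-colorable graphs with any constant number of colors. For positive semi-definite completion with $\mu>1$ and no slack in the rank, we establish a second threshold at $\kappa=1$. Below it, randomized algorithms solve the exact problem in time fixed-parameter in $d$ and, for fixed $d$, tolerate constant noise up to a constant factor. Above it, these two tasks are $\Wone$-hard and $\NP$-hard, respectively.
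\end{abstract}

\section{Introduction}

A partial matrix is a matrix in which some entries are revealed and the others, denoted by $\perp$, are missing. The low-rank matrix completion problem asks for values of the missing entries that make the rank small. Its algorithmic theory, which goes back to Cand\`es and Recht~\cite{CR09}, assumes that the hidden matrix has small coherence $\mu$, meaning that its column space is spread evenly over the coordinates (see Definition~\ref{def:coherence}). Most of this theory also assumes that the revealed positions are random.

Randomness is not needed when every row and column is almost entirely revealed. Convex programming recovers a matrix of rank $d$ and coherence $\mu$ after an adversary erases a $\frac{\kappa}{\mu d}$ fraction of each row and column, provided that $\kappa$ is a small constant. This follows from work on sparse and low-rank decompositions~\cite{CSPW11,HKZ11}, and Liu, Liu, Yuan, and Wang~\cite[Theorems~3.4 and~4.2]{LLYW} showed that any $\kappa<\frac14$ suffices. For positive semi-definite matrices that miss only their diagonal, Saunderson, Chandrasekaran, Parrilo, and Willsky~\cite{SCPW12} reached every $\kappa<\frac12$. No method that identifies the hidden matrix can go further. Indeed, if the all-ones matrix is split into four equal blocks and the two off-diagonal blocks are erased, then they can be filled with $-1$ without affecting the rank or the coherence.

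For arbitrary patterns, the problem is intractable. Its $\NP$-hardness for every fixed rank $d \geq 3$ follows from the work of Peeters~\cite{Peeters96}, and the positive semi-definite version is $\NP$-hard already for $d=2$~\cite{ELV13}. Hardt, Meka, Raghavendra, and Weitz~\cite{HMRW14} introduced gap versions, in which the output may have a larger rank and may deviate slightly from the revealed entries. Chawin and Haviv~\cite{CH25} proved that two such gap problems are $\NP$-hard for a wide range of parameters, even when a completion of coherence $1$ is promised. Recently, Fei, Minzer, and Wang~\cite{FMW26} proved the $\NP$-hardness of coloring $3$-colorable graphs with any constant number of colors, and deduced that completing a bounded matrix of rank $3$ to a bounded matrix of any constant rank is $\NP$-hard.

It is observed in~\cite{HMRW14,CH25} that hard instances can be made to miss few entries by adding zero rows and columns. This operation has a price. Enlarging the matrix by a factor of $L$ divides the missing fraction of each row by $L$, but it multiplies the coherence by $L$, so the constant $\kappa$ does not change. In the instances of~\cite{CH25}, this constant is at least $d-1$, where $d$ is large. It is thus natural to ask how dense the rows of a hard instance can be while its coherence is kept fixed.

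\subsection{Our Contribution}

We answer this question exactly for the two gap problems of~\cite{CH25}. We state them with a general coherence bound, a fixed rational number $\mu \geq 1$; the problems of~\cite{CH25} have $\mu=1$. Throughout, partial matrices are symmetric and have rational entries. A matrix $B$ is {\em $\eps$-close} to a partial matrix $A$ if $|A_{i,j}-B_{i,j}| \leq \eps$ at every revealed position, and it is a {\em completion} of $A$ if it is $0$-close to $A$.

\begin{definition}[The $(d,g,\eps)$-PSD-Completion Problem]\label{def:psd}
Let $d<g$ be positive integers and let $\eps \geq 0$. The input is a partial matrix $A$ with revealed entries in $[-1,1]$, and the two cases to be told apart are the following.
\begin{itemize}
\item $\YES$: $A$ has a positive semi-definite completion of rank at most $d$ and coherence at most $\mu$.
\item $\NO$: No positive semi-definite matrix of rank smaller than $g$ is $\eps$-close to $A$.
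\end{itemize}
\end{definition}

\begin{definition}[The $(d,g,\eps,\theta)$-Completion Problem]\label{def:bounded}
Let $d,g,\eps$ be as above and let $\theta \geq 1$. The input is a partial matrix $A$ with revealed entries in $[-\theta,\theta]$, and the two cases are the following.
\begin{itemize}
\item $\YES$: $A$ has a symmetric completion with entries in $[-\theta,\theta]$, rank at most $d$, and coherence at most $\mu$.
\item $\NO$: No matrix with entries in $[-\theta,\theta]$ and rank smaller than $g$ is $\eps$-close to $A$.
\end{itemize}
\end{definition}

We say that an $n \times n$ instance has {\em deficiency at most $\kappa$} if each of its rows has at most $\kappa \cdot \frac{n}{\mu d}$ missing entries. Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
Fix integers $g>d \geq 2$, a rational $\mu \geq 1$, and reals $\theta \geq 1$ and $\kappa>0$. Consider either $(d,g,\eps)$-PSD-Completion with a fixed $\eps \in [0,\frac34)$, or $(d,g,\eps,\theta)$-Completion with a fixed $\eps \in (0,\frac34)$, restricted to instances of deficiency at most $\kappa$.
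\begin{enumerate}
\item\label{itm:main-alg} If $\kappa<2$, then the problem can be solved in deterministic polynomial time.
\item\label{itm:main-hard} If $\kappa \geq 2$, then the problem is $\NP$-hard.
\end{enumerate}
\end{theorem}

Thus, at coherence $1$, the hardness results of~\cite{CH25} extend to matrices that miss only a $\frac2d$ fraction of each row. Unless $\mathsf{P}=\NP$, they extend to no smaller constant fraction, with the possible exception of the bounded problem with $\eps=0$. The threshold does not depend on $g$, $\eps$, or $\theta$. Item~\ref{itm:main-hard} is a short reduction from the coloring theorem of~\cite{FMW26}, and most of our work goes into showing that it is optimal. Note that Item~\ref{itm:main-alg} covers instances with very many solutions. For example, take the $n \times n$ identity matrix and erase the off-diagonal entries of $d$ equal diagonal blocks. The result has deficiency at most $1$ and has $2^{n-d}$ positive semi-definite completions of rank $d$ and coherence $1$.

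Our algorithm has two drawbacks. The exponent of its running time grows with $d$, and it needs the entries of a $\YES$ instance to be exact. The next two theorems show that, for $\mu>1$, both drawbacks can be removed below deficiency $1$ and are inherent above it.

\begin{theorem}\label{thm:param}
Fix a rational $\mu \geq 1$ and a real $\kappa>0$. Consider $(d,d+1,0)$-PSD-Completion on instances of deficiency at most $\kappa$, where $d$ is part of the input.
\begin{enumerate}
\item\label{itm:param-alg} If $\kappa<1$, then the problem has a randomized algorithm whose running time on inputs of length $\ell$ is $f(d) \cdot \ell^{O(1)}$, for a computable function $f$.
\item\label{itm:param-hard} If $\kappa>1$ and $\mu>1$, then the problem is $\Wone$-hard with respect to $d$.
\end{enumerate}
\end{theorem}

For $\eta \leq \eps$, let $(d,\eta,\eps)$-Noisy-Completion denote the variant of $(d,d+1,\eps)$-PSD-Completion in which the matrix promised in the $\YES$ case is only required to be $\eta$-close to the input.

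\begin{theorem}\label{thm:noise}
Fix an integer $d \geq 2$, a rational $\mu \geq 1$, and a real $\kappa>0$, and consider instances of deficiency at most $\kappa$.
\begin{enumerate}
\item\label{itm:noise-alg} If $\kappa<1$, then there is a constant $C$ such that for every fixed rational $\eta \in (0,1]$, the $(d,\eta,C\eta)$-Noisy-Completion problem can be solved in randomized polynomial time.
\item\label{itm:noise-hard} If $\kappa>1$ and $\mu>1$, then for every $C \geq 1$ there is a rational $\eta \in (0,1]$ for which the $(d,\eta,C\eta)$-Noisy-Completion problem is $\NP$-hard.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is in the spirit of a result of Edwards~\cite{Edwards86}, who determined the minimum degree at which graph coloring becomes tractable. Dense instances have also been studied for Euclidean distance matrices, by Berger, Kleinberg, and Leighton~\cite{BKL99} in three dimensions and by Fomin, Golovach, Ramanujan, and Saurabh~\cite{FGRS26} from the parameterized point of view.

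\subsection{Proof Technique}

We describe the positive semi-definite case, where the task is to find vectors $x_1,\ldots,x_n \in \R^d$ with prescribed inner products. Coherence guarantees that deleting fewer than $\frac{2n}{\mu d}$ of the vectors lowers the dimension of their span by at most one. So for $\kappa<2$, the revealed entries of row $i$ confine $x_i$ to a line, once all the other vectors are known. This suggests the strategy of~\cite{Edwards86}: guess the solution on a small set that dominates all rows, and reduce the rest to 2-SAT. There are two obstacles. Such a set has logarithmic size in general, and its vectors are real, so treating them as unknowns would take super-polynomial time. In addition, a line contains infinitely many points, rather than two.

To overcome the first obstacle, we show that a {\em constant} number of vectors, which we call anchors, confine every $x_i$ to a line, even if row $i$ misses all the anchors. The anchors that are revealed in row $j$ determine the functional $\langle \cdot,x_j \rangle$ on their span $V_j$. A greedy choice of anchors ensures that for every $i$, the vector $x_i$ lies in $V_j$ for nearly all positions $j$ revealed in row $i$. Each such $j$ then proposes an affine subspace that contains $x_i$, and all points that satisfy nearly all of the proposals turn out to be collinear.

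We are left with one real unknown per row, a constant number of global unknowns, and one bilinear equation per revealed entry. An equation that involves two rows either determines each of their unknowns from the other, or factors into a disjunction of two equalities. Over finite domains, such constraints are known to be tractable~\cite{CCJ94,Kirousis93}. We eliminate the equations of the first kind, and then use a single cylindrical decomposition in constant dimension to turn the system into polynomially many instances of 2-SAT.

The hardness results exploit the freedom that this analysis leaves. At $\kappa=2$, a vector can move in a plane, which is enough to encode a color. At $\kappa>1$, it can move along a line. We use a chain of such vectors to force one global unknown into a prescribed finite list, and this yields a reduction from $k$-SUM. With noise, the position on the line can serve as a point on a circle. This yields a reduction from a coloring problem for odd cycles, by the connection between planar near-orthogonality and circular colorings noted in~\cite{CH25}.

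\subsection{Outline}
Section~\ref{sec:prel} contains the tools that we need from linear algebra and real algebraic geometry. The first items of Theorems~\ref{thm:main},~\ref{thm:param}, and~\ref{thm:noise} are proved in Section~\ref{sec:alg}, and their second items in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:prel}

We write $[n]=\{1,\ldots,n\}$. For an $n \times n$ partial matrix $A$, let $N(i)=\{j \in [n] \mid A_{i,j} \neq \perp\}$. By symmetry, $j \in N(i)$ if and only if $i \in N(j)$. Throughout the paper we put
\[ h=\frac{n}{\mu d}, \]
so deficiency at most $\kappa$ means that $|[n] \setminus N(i)| \leq \kappa h$ for all $i$. The Euclidean norm is denoted by $\|\cdot\|$, and the largest absolute value of an entry by $\|\cdot\|_\infty$.

\subsection{Linear Algebra}

\begin{definition}[Coherence]\label{def:coherence}
Let $B$ be a symmetric $n \times n$ matrix of rank $r \geq 1$, and let $P$ be the orthogonal projection onto its column space. The {\em coherence} of $B$ is $\frac nr \cdot \max_{i} P_{i,i}$.
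\end{definition}

\begin{lemma}\label{lemma:spread}
Let $B$ be a symmetric $n \times n$ matrix of rank at most $d$ and coherence at most $\mu$. Let $U$ be its column space, and let $T \subseteq [n]$.
\begin{enumerate}
\item\label{itm:dim} The vectors of $U$ that vanish outside $T$ form a space of dimension at most $|T|/h$.
\item\label{itm:sup} If $|T| \leq \kappa' h$ for some $\kappa'<1$, then every $u \in U$ satisfies $\|u\|_\infty \leq \big(\frac{\mu d}{1-\kappa'}\big)^{1/2} \cdot \max_{j \notin T}|u_j|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection $P$ onto $U$ satisfies $P_{j,j} \leq 1/h$ for all $j$. Let $Q$ be the projection onto the space in Item~\ref{itm:dim}. Then $Q_{j,j} \leq P_{j,j}$ for all $j$, and $Q_{j,j}=0$ for $j \notin T$, so the trace of $Q$ is at most $|T|/h$. For Item~\ref{itm:sup}, the Cauchy--Schwarz inequality gives $u_j^2 \leq P_{j,j} \|u\|^2 \leq \|u\|^2/h$ for all $j$. Hence $\|u\|^2 \leq \kappa' \|u\|^2+n \cdot \max_{j \notin T}u_j^2$, and combining the two inequalities yields the bound.
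\end{proof}

A {\em sign matrix} is a diagonal matrix with diagonal entries in $\{\pm 1\}$.

\begin{lemma}\label{lemma:factor}
Every symmetric matrix $B \in \R^{n \times n}$ of rank $r$ can be written as $XJX^\top$, where $J$ is a sign matrix and $X \in \R^{n \times r}$ has rows of norm at most $r \cdot \|B\|_\infty^{1/2}$.
\end{lemma}

\begin{proof}
Let $I$ index $r$ rows of $B$ that span a parallelepiped of maximum volume. By maximality, every row of $B$ is a combination of these rows with coefficients in $[-1,1]$. If $C \in [-1,1]^{n \times r}$ is the matrix of coefficients, then the symmetry of $B$ gives $B=CB_{I,I}C^\top$. The matrix $B_{I,I}$ is therefore nonsingular, and its spectral norm is at most $r\|B\|_\infty$. By the spectral theorem, $B_{I,I}=RJR^\top$ for a sign matrix $J$ and a matrix $R$ of spectral norm at most $(r\|B\|_\infty)^{1/2}$. Take $X=CR$.
\end{proof}

\subsection{Real Algebraic Geometry}

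We use two classical results. The first is the cylindrical decomposition of Collins~\cite{Collins75}, and the second is the computation of a smooth stratification. See~\cite[Sections~5.1, 5.5, 11.1, and~11.5]{BPR06}.

\begin{theorem}\label{thm:cad}
Let $\mathcal{P}$ be a set of $s$ rational polynomials in $k$ variables, of degree at most $\Delta$ and with coefficients of bit length at most $\tau$.
\begin{enumerate}
\item\label{itm:cad} In time $(2s\Delta)^{2^{O(k)}} \cdot \tau^{O(1)}$, one can compute a partition of $\R^k$ into nonempty cells on which every member of $\mathcal{P}$ has constant sign, together with these signs. The projections of any two cells to the first $k-1$ coordinates are equal or disjoint, and the output groups the cells by their projection. We call each group a {\em stack}.
\item\label{itm:strat} In time $f(k,s,\Delta) \cdot \tau^{O(1)}$, for a computable $f$, one can partition the common real zero set of $\mathcal{P}$ into connected real-analytic submanifolds of $\R^k$, each described by sign conditions on rational polynomials. The number of parts and the number and degrees of these polynomials are at most $f(k,s,\Delta)$.
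\end{enumerate}
\end{theorem}

In particular, for a constant $k$, the sign vectors that $\mathcal{P}$ attains on $\R^k$ can be listed in time polynomial in $s$, $\Delta$, and $\tau$.

\section{Algorithms for Dense Instances}\label{sec:alg}

In this section we may assume that $\kappa$ is rational, by increasing it slightly. Both cases of Theorem~\ref{thm:main} will follow from one statement. Let $r \in [d]$, let $J$ be an $r \times r$ sign matrix, and let $K \subseteq \R^r$. A {\em $(J,K)$-realization} of a partial matrix $A$ is a sequence $x_1,\ldots,x_n \in K$ such that $x_i^\top Jx_j=A_{i,j}$ whenever $j \in N(i)$. It is {\em incoherent} if the matrix $(x_i^\top Jx_j)_{i,j}$ has rank $r$ and coherence at most $\mu$. In this case, the map $w \mapsto (w^\top Jx_j)_{j \in [n]}$ is an isomorphism from $\R^r$ onto the column space of that matrix, so Lemma~\ref{lemma:spread} gives
\begin{equation}\label{eq:spread}
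\dim \{ w \in \R^r \mid w^\top Jx_j=0 \mbox{ for all } j \notin T\} \leq |T|/h \qquad \mbox{for every } T \subseteq [n].
\end{equation}

\begin{theorem}\label{thm:realize}
Fix $d,\mu,r,J$ as above, a constant $\kappa<2$, and a set $K$ that is either $\R^r$ or a finite union of boxes with rational corners. There is a polynomial-time algorithm that, given a partial matrix of deficiency at most $\kappa$, accepts if it has an incoherent $(J,K)$-realization and rejects if it has no $(J,K)$-realization.
\end{theorem}

\subsection{Confining the Vectors to Lines}

Fix the parameters of Theorem~\ref{thm:realize} and a partial matrix $A$ of deficiency at most $\kappa$. Set $\delta=(2-\kappa)/3$. Consider a set $S \subseteq [n]$ of anchors and a tuple $z=(z_a)_{a \in S}$ of vectors in $\R^r$. For $i \in [n]$ and $j \in N(i)$, define
\[ F_{i,j}(z)=\Big\{ x \in \R^r ~\Big|~ (x,A_{i,j}) \in \spn\{(z_a,A_{a,j}) \mid a \in S \cap N(j)\} \Big\}. \]
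This set is empty or an affine subspace. Call a point of $\R^r$ {\em $i$-popular} if it lies in $F_{i,j}(z)$ for all but at most $\delta h$ of the indices $j \in N(i)$. Let $L_i(z)$ be the affine hull of the $i$-popular points.

\begin{lemma}\label{lemma:anchors}
For every incoherent $(J,K)$-realization $x_1,\ldots,x_n$ of $A$, there is a set $S$ of size at most $\mu d^2/\delta$ such that $z=(x_a)_{a \in S}$ satisfies $x_i \in L_i(z)$ and $\dim L_i(z) \leq 1$ for all $i \in [n]$.
\end{lemma}

\begin{proof}
For a set $S$, put $V_j=\spn\{x_a \mid a \in S \cap N(j)\}$. Start with $S=\emptyset$. As long as some index $i$ satisfies $x_i \notin V_j$ for more than $\delta h$ indices $j \in N(i)$, add $i$ to $S$. For each of these $j$ we have $i \in N(j)$, so the step increases $\sum_j \dim V_j$ by more than $\delta h$. This sum never exceeds $nd$, and hence the process stops after at most $\frac{nd}{\delta h}=\mu d^2/\delta$ steps.

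Consider the final set $S$ and $z=(x_a)_{a \in S}$. The span in the definition of $F_{i,j}(z)$ is the graph of the linear function $x \mapsto x^\top Jx_j$ on $V_j$. Therefore,
\[ F_{i,j}(z)=\{x \in V_j \mid (x-x_i)^\top Jx_j=0\}. \]
By the stopping rule, $x_i$ is $i$-popular. Let $x'$ and $x''$ be any two $i$-popular points. The equalities $(x'-x_i)^\top Jx_j=(x''-x_i)^\top Jx_j=0$ hold for all but at most $(\kappa+2\delta)h<2h$ indices $j \in [n]$. By~\eqref{eq:spread}, the vectors $x'-x_i$ and $x''-x_i$ are linearly dependent. So all $i$-popular points lie on one line through $x_i$.
\end{proof}

The algorithm does not know $z$, and so it needs formulas for the lines in terms of $z$. A {\em chart} for $S$ assigns to each $i \in [n]$ two vectors $a_i(z),b_i(z)$ of $r$ rational functions in the coordinates of $z$. It is {\em defined} at $z$ if none of its denominators vanishes there.

\begin{lemma}\label{lemma:charts}
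Given $A$ and a set $S$ of size at most $\mu d^2/\delta$, one can compute in polynomial time a list of charts of constant degree with the following property. If $z$ is such that every $L_i(z)$ is a point or a line, then some chart in the list is defined at $z$ and satisfies $L_i(z)=a_i(z)+\R \cdot b_i(z)$ for all $i$.
\end{lemma}

\begin{proof}
Let $i \in [n]$ and let $I \subseteq N(i)$ have size at most $r$. The set $F_{i,I}(z)=\bigcap_{j \in I}F_{i,j}(z)$, which is $\R^r$ for $I=\emptyset$, is the projection to $x$ of the solution set of the linear system
\[ \sum_{a \in S \cap N(j)} \xi_{j,a} \cdot (z_a,A_{a,j})=(x,A_{i,j}) \qquad (j \in I) \]
in the unknowns $x$ and $\xi$. The system has constant size. For each square submatrix of its coefficient matrix, including the empty one, whose determinant is a nonzero polynomial in $z$, do the following. Keep only the equations of the submatrix, set the remaining unknowns to the zero vector or to a standard basis vector, and solve by Cramer's rule. Call the $x$-part of each resulting vector of rational functions an {\em $i$-candidate}. Over all $I$, there are $O(n^r)$ such candidates, each of constant degree. By considering a largest submatrix that is nonsingular at $z$, we see that every nonempty $F_{i,I}(z)$ is the affine hull of the values of some candidates defined at $z$.

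Let $x$ be an $i$-popular point. The intersection of all sets $F_{i,j}(z)$ that contain $x$ consists of $i$-popular points, and by a dimension count it equals $F_{i,I}(z)$ for some $I$ of size at most $r$. Consequently, $L_i(z)$ is the affine hull of the $i$-candidates that are defined and $i$-popular at $z$.

Membership of a candidate in $F_{i,j}(z)$ says that two matrices of constant size have equal rank, and this is determined by which of their minors vanish. We can therefore compute polynomially many polynomials of constant degree whose signs at $z$ determine which candidates are defined, which are popular, and which pairs coincide. Since $z$ has a constant number of coordinates, Theorem~\ref{thm:cad} lists their sign vectors in polynomial time. For each sign vector under which every $i$ has a popular candidate, choose for every $i$ two popular $i$-candidates $p_i,p_i'$, with distinct values if possible, and output the chart $a_i=p_i$, $b_i=p_i'-p_i$. The chart associated with the sign vector of $z$ has the required property.
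\end{proof}

\subsection{Bilinear Systems with Few Parameters}

A {\em bilinear system with $k$ parameters} has real unknowns $z \in \R^k$ and $s_1,\ldots,s_n$, and constraints of two kinds. A {\em local condition} is a Boolean combination of sign conditions on rational polynomials in $z$ and a single $s_i$. An {\em equation} has the form
\begin{equation}\label{eq:bilinear}
\alpha(z) \cdot s_is_j+\beta(z) \cdot s_i+\gamma(z) \cdot s_j+\lambda(z)=0,
\end{equation}
where $i \neq j$ and $\alpha,\beta,\gamma,\lambda$ are rational polynomials.

\begin{proposition}\label{prop:bilinear}
The solvability of bilinear systems with a constant number of parameters and with polynomials of constant degree can be decided in polynomial time.
\end{proposition}

\begin{proof}
List the sign vectors attained by the polynomials $\alpha,\beta,\gamma$, and $\alpha\lambda-\beta\gamma$ of all the equations. It suffices to treat each sign vector separately, so fix one, and impose it as a local condition for every $i$. Each equation~\eqref{eq:bilinear} now has one of three types.
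\begin{itemize}
\item If $\alpha\lambda \neq \beta\gamma$, we call it a {\em link}. It holds if and only if $\alpha s_i+\gamma \neq 0$ and $s_j=-\frac{\beta s_i+\lambda}{\alpha s_i+\gamma}$. This expresses $s_j$ as an injective function of $s_i$, and symmetrically $s_i$ is an injective function of $s_j$.
\item If $\alpha\lambda=\beta\gamma$ and $\alpha \neq 0$, we call it a {\em clause}. Multiplying by $\alpha$ shows that it holds if and only if $\alpha s_i+\gamma=0$ or $\alpha s_j+\beta=0$. We call these two equalities its {\em literals}.
\item Otherwise, $\alpha=0$ and $\beta\gamma=0$. The equation involves at most one of $s_i$ and $s_j$, and we regard it as a local condition.
\end{itemize}

Consider the graph on $[n]$ formed by the links. In each connected component $C$, choose a rooted spanning tree, and let $y$ denote the unknown of its root. Define polynomials $u_i(z,y)$ and $v_i(z,y)$ for $i \in C$ as follows. At the root, they are $y$ and $1$. If $j$ is a child of $i$ through the link~\eqref{eq:bilinear}, then
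\[ u_j=-\beta u_i-\lambda v_i \qquad \mbox{and} \qquad v_j=\alpha u_i+\gamma v_i. \]
These polynomials have degree $O(n)$, a constant number of variables, and coefficients of polynomial bit length, so they can be computed in polynomial time. The links of the tree hold if and only if $v_i \neq 0$ and $s_i=u_i/v_i$ for all $i \in C$. Substitute these expressions and clear denominators, using even powers to preserve signs. All links and local conditions within $C$, together with the conditions $v_i \neq 0$, then become one Boolean combination $\Phi_C(z,y)$ of sign conditions. Every literal on an unknown of $C$ becomes a polynomial equation in $(z,y)$. A literal prescribes the value of some $s_i$, and $s_i$ is an injective function of $y$. Hence,
\begin{quote}
$(*)$ for every $z$, each literal of $C$ holds for at most one value of $y$ that satisfies $\Phi_C(z,y)$.
\end{quote}

Use the same variable $y$ for all components, and apply Item~\ref{itm:cad} of Theorem~\ref{thm:cad} in $\R^{k+1}$ to all the polynomials that appear in the formulas $\Phi_C$ and in the literals. Fix a stack, with projection $D \subseteq \R^k$, and let $\mathcal{D}_C$ be the set of its cells on which $\Phi_C$ holds. For every $z \in D$, each cell of the stack meets the line $\{z\} \times \R$, and together they cover it. So the system has a solution with $z \in D$ if and only if one can choose a cell from every $\mathcal{D}_C$ such that each clause has a literal that holds on the cell chosen for its component. By $(*)$, a literal of $C$ holds on at most one cell of $\mathcal{D}_C$.

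If some $\mathcal{D}_C$ is empty, there is no such choice. Otherwise, introduce a Boolean variable for every component $C$ and cell of $\mathcal{D}_C$. Forbid any two variables of the same component from both being true. In every clause, replace each literal by the variable of the cell on which it holds, or by false if there is no such cell. This is an instance of 2-SAT, and a valid choice of cells satisfies it. Conversely, a satisfying assignment selects at most one cell for each component and already fulfills all clauses, so it can be extended arbitrarily to a valid choice. Solving this instance for every stack completes the algorithm.
\end{proof}

\subsection{Deficiency Below Two}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Go over all sets $S$ of size at most $\mu d^2/\delta$ and over all charts given for $S$ by Lemma~\ref{lemma:charts}. For each chart, require that it be defined at $z$ and that the vectors $x_i=a_i(z)+s_i \cdot b_i(z)$ form a $(J,K)$-realization of $A$. After clearing denominators, this is a bilinear system with $r|S|$ parameters. Indeed, each revealed off-diagonal entry gives an equation of the form~\eqref{eq:bilinear}. The revealed diagonal entries, the conditions $x_i \in K$, and the non-vanishing of the denominators are local conditions. Using Proposition~\ref{prop:bilinear}, accept if one of these systems is solvable.

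The running time is polynomial, and a solution of any of the systems is a realization. If $A$ has an incoherent realization, then Lemmas~\ref{lemma:anchors} and~\ref{lemma:charts} show that it arises from a solution of one of the systems.
\end{proof}

\begin{proof}[Proof of Item~\ref{itm:main-alg} of Theorem~\ref{thm:main}]
For PSD-Completion, run the algorithm of Theorem~\ref{thm:realize} with $J=I_r$ and $K=\R^r$ for every $r \in [d]$, and accept if some run accepts. A $\YES$ instance is accepted. An accepted instance has a positive semi-definite completion of rank at most $d$, so it is not a $\NO$ instance.

For the bounded problem, let $R$ be an integer with $R \geq d\sqrt{\theta}$. For each $r \in [d]$ and each sign matrix $J$, divide $[-R,R]^r$ into finitely many rational boxes, small enough that $x^\top Jx'$ varies by at most $\eps$ when $x$ and $x'$ range over any two given boxes. This is possible because $\eps>0$. Call a union $K$ of these boxes {\em admissible} if $|x^\top Jx'| \leq \theta+\eps$ for all $x,x' \in K$. Run the algorithm for every $r$, $J$, and admissible $K$, which form a fixed finite list, and accept if some run accepts.

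For a $\YES$ instance, factor the promised completion by Lemma~\ref{lemma:factor}. The union $K$ of the boxes that contain rows of $X$ is admissible, and these rows form an incoherent $(J,K)$-realization. Conversely, an accepted instance $A$ has a completion $B$ of rank at most $d$ with $\|B\|_\infty \leq \theta+\eps$. The matrix $\frac{\theta}{\theta+\eps} \cdot B$ has entries in $[-\theta,\theta]$, and it differs from each revealed entry by $\frac{\eps}{\theta+\eps} \cdot |A_{i,j}| \leq \eps$. So $A$ is not a $\NO$ instance.
\end{proof}

\subsection{Deficiency Below One}

When $\kappa<1$, the lines shrink to points, and random anchors suffice. The following two algorithms use the exhaustive sampling method of Arora, Karger, and Karpinski~\cite{AKK99}. They never accept a $\NO$ instance, and they accept a $\YES$ instance with probability at least $\frac12$.

\begin{proof}[Proof of Item~\ref{itm:param-alg} of Theorem~\ref{thm:param}]
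Consider a $\YES$ instance, and let $x_1,\ldots,x_n$ be an incoherent $(I_r,\R^r)$-realization of it. Put $\gamma=\frac{1-\kappa}{\mu d}$, and let $S$ consist of $\lceil 2d/\gamma^2 \rceil$ independent uniform indices. Let $\Gamma$ be the set of indices $i$ for which the vectors $x_a$ with $a \in S \cap N(i)$ span $\R^r$.

Fix $i$. By~\eqref{eq:spread}, at least $h$ of the vectors $x_j$ lie outside any given proper subspace of $\R^r$, and at least $(1-\kappa)h=\gamma n$ of those have $j \in N(i)$. So the expected number of samples needed to span $\R^r$ from within $N(i)$ is at most $d/\gamma$, and Markov's inequality gives $\Pr[i \notin \Gamma] \leq \gamma/2$. By Markov's inequality again, with probability at least $\frac12$, fewer than $(1-\kappa)h$ indices lie outside $\Gamma$. Assume that this happens. Then, for every $i$, fewer than $h$ indices lie outside $\Gamma \cap N(i)$, so by~\eqref{eq:spread} the vectors indexed by this set span $\R^r$.

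The algorithm tries all possibilities for $r$ and for the family of subsets of $S$ whose vectors span $\R^r$. Their number is bounded in terms of $d$, and the correct one determines $\Gamma$. Whenever the vectors indexed by a set $I \subseteq N(i)$ span $\R^r$, we have
\begin{equation}\label{eq:solve}
x_i=\Big(\sum_{j \in I}x_jx_j^\top\Big)^{-1} \cdot \sum_{j \in I}A_{i,j} \cdot x_j.
\end{equation}
Regard $z=(x_a)_{a \in S}$ as unknown. For $i \in \Gamma$, apply~\eqref{eq:solve} with $I=S \cap N(i)$. This gives $x_i=p_i(z)/q(z)$ with a common denominator $q$, namely the product of $\det(\sum_{a \in I}z_az_a^\top)$ over the spanning subsets $I$ of $S$. Next, for every $i \in [n]$, apply~\eqref{eq:solve} with $I=\Gamma \cap N(i)$. This gives $x_i=u_i(z)/v_i(z)$, where $v_i=\det(\sum_{j \in I}p_jp_j^\top)$ and $u_i$ is a vector of polynomials. The number of variables and the degrees are bounded in terms of $d$. The algorithm accepts if some real $z$ satisfies
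\[ v_i(z) \neq 0 \quad (i \in [n]) \qquad \mbox{and} \qquad \langle u_i(z),u_j(z) \rangle=A_{i,j} \cdot v_i(z)v_j(z) \quad (i \in [n],~j \in N(i)). \]
For the correct guess, the true anchors satisfy this system. For any guess, a solution gives a positive semi-definite completion of rank at most $d$.

It remains to decide the system within the claimed time. The equations lie in a space of polynomials whose dimension is bounded in terms of $d$, so Gaussian elimination leaves a bounded number of them. Apply Item~\ref{itm:strat} of Theorem~\ref{thm:cad} to these. A finite product of nonzero analytic functions on a connected analytic manifold is nonzero. Hence the system is solvable if and only if there is a part on which no $v_i$ vanishes identically. For one part and one index $i$, this is a question about a bounded number of polynomials of bounded degree, and Item~\ref{itm:cad} of Theorem~\ref{thm:cad} answers it in time $f(d) \cdot \ell^{O(1)}$ for a suitable computable $f$.
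\end{proof}

\begin{proof}[Proof of Item~\ref{itm:noise-alg} of Theorem~\ref{thm:noise}]
Fix $\kappa' \in (\kappa,1)$ and an integer $C_0 \geq (\frac{\mu d}{1-\kappa'})^{1/2}$, and set $C=14C_0$. Consider a $\YES$ instance $A$, and write the promised matrix $B$ as the Gram matrix of $x_1,\ldots,x_n \in \R^d$. Item~\ref{itm:sup} of Lemma~\ref{lemma:spread}, applied to the columns of $B$, shows that $\|x_i\| \leq R$ for $R=\sqrt{2C_0}$. Fix a finite set $Q$ of rational points in the ball of radius $R$, such that every point of the ball is within distance $\frac{\eta}{2R}$ of $Q$. Let $c_i \in Q$ be a point nearest to $x_i$, and let $Q_0=\{c_1,\ldots,c_n\}$. The Gram matrix of the points $c_i$ is $2\eta$-close to $A$.

Call $c \in Q$ {\em frequent for $i$} if $c_j=c$ for at least $(\kappa'-\kappa)h/|Q|=\Omega(n)$ indices $j \in N(i)$. The algorithm samples a set $S$ of $O(\log n)$ indices. By a union bound, with probability at least $\frac12$, for every $i$ and every $c$ that is frequent for $i$, some $j \in S \cap N(i)$ has $c_j=c$. The algorithm tries all of the polynomially many possibilities for $Q_0$ and $(c_j)_{j \in S}$. For each $i$, it picks, if possible, a point $c_i' \in Q_0$ with $|\langle c_i',c_j \rangle-A_{i,j}| \leq 2\eta$ for all $j \in S \cap N(i)$. It accepts if the Gram matrix of the points $c_i'$ is $C\eta$-close to $A$, which never happens on a $\NO$ instance.

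Suppose that the sample is as above and that the guess is correct. Then $c_i'$ exists, since $c_i$ is a valid choice. Put $w=c_i'-c_i$. We have $|\langle w,c \rangle| \leq 4\eta$ for every $c$ that is frequent for $i$. Since $\|w\| \leq 2R$, it follows that $|\langle w,x_j \rangle| \leq 5\eta$ for all but at most $\kappa' h$ indices $j \in [n]$. The vector $(\langle w,x_j \rangle)_j$ lies in the column space of $B$, so by Lemma~\ref{lemma:spread} all its entries have magnitude at most $5C_0\eta$. Thus $|\langle c_i'-c_i,c \rangle| \leq 6C_0\eta$ for all $i$ and all $c \in Q_0$. Therefore,
\[ |\langle c_i',c_j' \rangle-\langle c_i,c_j \rangle| \leq |\langle c_i'-c_i,c_j' \rangle|+|\langle c_i,c_j'-c_j \rangle| \leq 12C_0\eta, \]
and the algorithm accepts.
\end{proof}

\section{Hardness Results}\label{sec:hard}

We reduce from three problems. In the $k$-SUM problem, the input consists of $k$ nonempty finite lists of integers, and the question is whether one can choose an element from each list so that the sum is zero.

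\begin{theorem}\label{thm:sources}
The following hold.
\begin{enumerate}
\item\label{itm:FMW} {\em (\cite[Corollary~1.7]{FMW26})} For every integer $k \geq 3$, it is $\NP$-hard to distinguish $3$-colorable graphs from graphs that are not $k$-colorable.
\item\label{itm:ksum} {\em (\cite{DF95}; see also~\cite{ALW14})} The $k$-SUM problem is $\Wone$-hard with respect to $k$.
\item\label{itm:KO} {\em (\cite{KO19})} For every odd integer $k \geq 3$, it is $\NP$-hard to distinguish graphs that have a homomorphism to the cycle of length $k$ from graphs that are not $3$-colorable.
\end{enumerate}
\end{theorem}

\subsection{Deficiency Two}

The first reduction represents three colors by unit vectors in the plane, as in vector coloring~\cite{KMS98}. The balancing of the colors by cyclic shifts and the rounding to a net follow~\cite{HMRW14,CH25}.

\begin{proof}[Proof of Item~\ref{itm:main-hard} of Theorem~\ref{thm:main}]
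Let $q$ be the denominator of $\mu$. Given a graph $G=(V,E)$, let $H$ consist of $6q$ disjoint copies of $G$, and put $m=3q|V|$, so that $H$ has $2m$ vertices. Let $A_H$ be the partial matrix with $1$ on the diagonal, $-\frac12$ on the edges of $H$, and $\perp$ elsewhere. The reduction outputs the block-diagonal matrix $A$ whose blocks are $A_H$, then $d-2$ all-ones matrices of order $m$, and finally a zero matrix of order $(\mu-1)dm$. All entries outside the blocks are revealed zeros. The order of $A$ is $n=\mu dm$, so $h=m$ and the deficiency is at most $2$.

Suppose that $G$ has a proper $3$-coloring. Use each of its three cyclic shifts on $2q$ of the copies, so that every color appears $2m/3$ times in $H$. Represent the colors by three unit vectors with pairwise inner products $-\frac12$ in the first two coordinates of $\R^d$. Assign the other $d-2$ standard basis vectors to the all-ones blocks, and the zero vector to the last block. The matrix $X$ with these rows satisfies $X^\top X=m \cdot I_d$. So $B=XX^\top$ is a positive semi-definite completion of $A$ of rank $d$ with entries in $[-1,1]$, and $B/m$ is the projection onto its column space. Its coherence is $\frac{n}{dm}=\mu$. Hence $A$ is a $\YES$ instance of both problems.

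Conversely, suppose that $A$ is not a $\NO$ instance of one of the problems. Take a matrix of rank smaller than $g$ that witnesses this, and let $B$ be its principal submatrix on one copy of $G$. Then $\|B\|_\infty \leq \theta'$ for $\theta'=\max(\theta,2)$. In the positive semi-definite case, this holds because the diagonal entries are at most $1+\eps$. Put $\rho=\frac34-\eps>0$. If $u$ and $v$ are adjacent, then $B_{u,u}-B_{v,u} \geq 2\rho$, so their rows are at distance at least $2\rho$ in the infinity norm. Take a maximal set of rows with pairwise distances at least $\rho$. A volume comparison in the row space shows that it has at most $(2\theta'/\rho+1)^g$ elements. Every row is at distance smaller than $\rho$ from one of them, and assigning such an element to each vertex properly colors $G$. The result follows from Item~\ref{itm:FMW} of Theorem~\ref{thm:sources}.
\end{proof}

\begin{remark}
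For $(d,d+1,0)$-PSD-Completion, the classical $\NP$-hardness of $3$-colorability can replace~\cite{FMW26}. In a completion of rank $d$, the block of $H$ has rank at most $2$. It thus comes from unit vectors in the plane with an angle of $2\pi/3$ on every edge, and each connected component uses at most three vectors.
\end{remark}

\subsection{Deficiency Above One}

From now on, fix $\kappa>1$ and $\mu>1$. A {\em $d$-template} is a partial matrix with $d$ distinguished {\em basis indices}, such that all entries between distinct basis indices are revealed zeros, and every other row misses at most one entry in the basis columns. An assignment of vectors in $\R^d$ to its indices is {\em short} if the vectors of the basis indices are nonzero and pairwise orthogonal, and no other vector is longer than the shortest of them.

\begin{lemma}\label{lemma:template}
Given a $d$-template $A_0$, one can compute in polynomial time a partial matrix $A$ of deficiency at most $\kappa$, whose nonzero revealed values all appear in $A_0$, with the following properties.
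\begin{enumerate}
\item $A_0$ is a principal submatrix of $A$.
\item For every $\eta \geq 0$, if the Gram matrix of a short assignment is $\eta$-close to $A_0$, then some positive semi-definite matrix of rank $d$ and coherence at most $\mu$ is $\eta$-close to $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_0$ be the order of $A_0$. Replace each basis index by $m$ copies, duplicating its row and column, and append revealed zero rows and columns up to order $n=\lfloor \mu dm \rfloor$. Each row misses at most $m+n_0$ entries. Since $\mu,\kappa>1$, we can choose $m=O(n_0)$ such that $n \geq dm+n_0$ and $m+n_0 \leq \kappa h$.

Consider a short assignment with basis vectors $e_1,\ldots,e_d$. Duplicate these vectors and append zero vectors, to obtain the rows of a matrix $X \in \R^{n \times d}$. If the original Gram matrix is $\eta$-close to $A_0$, then $XX^\top$ is $\eta$-close to $A$. Put $\Sigma=m \sum_l e_le_l^\top$. This matrix is positive definite, and $X^\top X-\Sigma$ is positive semi-definite. The projection onto the column space of $X$ has, at a row $x$, the diagonal entry
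\[ x^\top(X^\top X)^{-1}x \leq x^\top \Sigma^{-1}x \leq \tfrac1m. \]
The last step is an equality for $x=e_l$, and it follows from shortness for the other rows. So the coherence is at most $\frac{n}{dm} \leq \mu$.
\end{proof}

\begin{proof}[Proof of Item~\ref{itm:param-hard} of Theorem~\ref{thm:param}]
Let $C_1,\ldots,C_k$ be an instance of $k$-SUM. Let $M$ exceed by one the largest square of a number in the lists, and set $\Lambda=4kM^2$ and $d=4k$. For $\pi=(a,c) \in \Z^2$ and $p \in \R$, define
\[ y(\pi)=(a,~a+c,~a-c) \qquad \mbox{and} \qquad \lambda(p)=\big(M-p^2,~M+\tfrac p2,~M-\tfrac p2\big). \]
Expanding shows that for all $\pi=(a,c)$ and $\pi'=(a',c')$,
\begin{equation}\label{eq:identity}
(pa-c)(pa'-c')+\sum_{l=1}^3 \lambda_l(p) \cdot y_l(\pi) \cdot y_l(\pi')=3M \cdot aa'+(2M+1) \cdot cc'.
\end{equation}
Denote the right-hand side by $\omega(\pi,\pi')$. It does not depend on $p$.

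We construct a $d$-template with basis indices $(b,l)$, where $b \in [k]$ and $l \in \{0,1,2,3\}$. The diagonal entry of $(b,0)$ is $\Lambda^2$, and those of the other basis indices are missing. For a non-basis index, we call its entry in column $(b,l)$, divided by $\Lambda$, its {\em $(b,l)$-coordinate}. For every $b$, write $C_b=\{c_1,\ldots,c_t\}$, and introduce indices $u,w_0,\ldots,w_{t+1}$ with the following labels:
\[ u \mapsto (1,0), \qquad w_0,w_{t+1} \mapsto (0,1), \qquad w_j \mapsto (1,c_j) \quad (j \in [t]). \]
An index with label $\pi$ has coordinates $y(\pi)$ at $(b,1),(b,2),(b,3)$, and coordinate $0$ at every $(b',l)$ with $b' \neq b$. Its $(b,0)$-coordinate is missing, except that it is $-1$ for $w_0$ and $+1$ for $w_{t+1}$. For each of the pairs
\[ (u,u), \quad (u,w_0), \quad (w_0,w_0), \quad (w_j,w_{j+1}) \quad (0 \leq j \leq t), \]
we reveal the value of $\omega$ on the two labels. Finally, we add one index $w^*$ with diagonal entry $kM$, whose coordinates are $1$ at every $(b,2)$ and $0$ elsewhere. All other entries between non-basis indices are missing.

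Suppose that the template has a positive semi-definite completion of rank at most $d$, given by vectors in $\R^d$. The vectors $e_{b,l}$ of the basis indices are pairwise orthogonal. They are nonzero, because each of their rows has a nonzero revealed entry. So they form an orthogonal basis. Put $\lambda_{b,l}=\Lambda^2/\|e_{b,l}\|^2$, so that $\lambda_{b,0}=1$. The entry between two non-basis indices whose completed coordinates are $\xi$ and $\xi'$ is then
\begin{equation}\label{eq:parseval}
\sum_{b,l}\lambda_{b,l} \cdot \xi_{b,l} \cdot \xi'_{b,l}.
\end{equation}
Fix $b$, and let $p=p_b$ be the $(b,0)$-coordinate of $u$. The entries of $(w_0,w_0)$, $(u,w_0)$, and $(u,u)$ give
\[ 1+\lambda_{b,2}+\lambda_{b,3}=2M+1, \qquad -p+\lambda_{b,2}-\lambda_{b,3}=0, \qquad p^2+\lambda_{b,1}+\lambda_{b,2}+\lambda_{b,3}=3M. \]
Hence $(\lambda_{b,1},\lambda_{b,2},\lambda_{b,3})=\lambda(p)$. Let $s_j$ be the $(b,0)$-coordinate of $w_j$, and put $\sigma_0=\sigma_{t+1}=-1$ and $\sigma_j=p-c_j$ for $j \in [t]$. Comparing~\eqref{eq:identity} with~\eqref{eq:parseval}, the entries of the pairs $(w_j,w_{j+1})$ say precisely that
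\begin{equation}\label{eq:chain}
s_js_{j+1}=\sigma_j\sigma_{j+1} \qquad (0 \leq j \leq t).
\end{equation}
If no $\sigma_j$ vanishes, then induction from $s_0=\sigma_0$ gives $s_{t+1}=\sigma_{t+1}=-1$, whereas $s_{t+1}=1$. So $p_b \in C_b$. The diagonal entry of $w^*$ gives $\sum_b(M+p_b/2)=kM$, that is, $\sum_b p_b=0$.

Conversely, suppose that numbers $p_b \in C_b$ sum to zero. Set $\lambda_{b,0}=1$ and $(\lambda_{b,1},\lambda_{b,2},\lambda_{b,3})=\lambda(p_b)$, and note that these values lie in $(0,2M]$. For each $b$, write $p_b=c_{j^*}$. Give $u$ the missing coordinate $p_b$, and set $s_j=\sigma_j$ for $j \leq j^*$ and $s_j=-\sigma_j$ for $j>j^*$. Since $\sigma_{j^*}=0$, these values satisfy~\eqref{eq:chain}, and they agree with the revealed values $s_0=-1$ and $s_{t+1}=1$. Let $f_{b,l}$ be an orthonormal basis of $\R^d$. Assign $\Lambda \lambda_{b,l}^{-1/2}f_{b,l}$ to the index $(b,l)$, and assign $\sum_{b,l}\lambda_{b,l}^{1/2}\xi_{b,l}f_{b,l}$ to an index with coordinates $\xi$. By~\eqref{eq:identity} and~\eqref{eq:parseval}, the Gram matrix completes the template. A non-basis vector has squared norm $\omega(\pi,\pi) \leq 6M^2$ or $kM$, and a basis vector has squared norm at least $\frac{\Lambda^2}{2M} \geq 8kM^2$. The assignment is therefore short.

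Scale the template so that its entries lie in $[-1,1]$, and apply Lemma~\ref{lemma:template} with $\eta=0$. This is a polynomial-time reduction with $d=4k$, so Item~\ref{itm:ksum} of Theorem~\ref{thm:sources} completes the proof.
\end{proof}

\begin{proof}[Proof of Item~\ref{itm:noise-hard} of Theorem~\ref{thm:noise}]
Let $k$ be an odd integer that is sufficiently large in terms of $C$ and $d$, and set $\rho=\frac{1}{2k}$ and $\eta=4\rho^2/k$. Given a graph $G$, let $H$ be obtained by replacing each edge with a path of length three. We define a $d$-template whose basis indices are $1,\ldots,d$ and whose other indices are the vertices of $H$. On the basis indices, it is the identity matrix. In the basis columns, a vertex of $G$ has the entries $(\perp,\rho,0,\ldots,0)$, and a new vertex has the entries $(\rho,\perp,0,\ldots,0)$. The entry of every edge of $H$ is $0$, and all other entries between vertices, including the diagonal ones, are missing. The reduction outputs the matrix $A$ of Lemma~\ref{lemma:template}.

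Suppose that $G$ has a homomorphism to the cycle on $\Z_k$. To a vertex with image $j$, assign the angle $\frac{\pi}{4k}+j \cdot \frac{(k-1)\pi}{2k}$, which is well defined modulo $\pi$ because $k$ is odd. Every assigned angle $\phi$ lies in $\frac{\pi}{4k}+\frac{\pi}{k}\Z$, and so $|\sin\phi| \geq \frac{1}{2k}$. The angles $\phi,\psi$ of adjacent vertices satisfy $|\cos(\phi-\psi)|=\sin\frac{\pi}{2k}$. Assign the standard basis to the basis indices, and work in the first two coordinates for the other indices. A vertex of $G$ with angle $\phi$ receives the vector $\rho \cdot (\cot\phi,1)$.

Consider an edge of $G$ with angles $\phi,\psi$, ordered so that $|\cot\phi| \geq |\cot\psi|$. This ordering implies
\begin{equation}\label{eq:angles}
2 \cdot |\cos\phi \cdot \sin\psi| \geq |\sin(\phi-\psi)|=\cos\tfrac{\pi}{2k}.
\end{equation}
Extend the assignment to the two new vertices of its path, so that the four vectors along the path are
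\[ \rho \cdot (\cot\phi,1), \qquad \rho \cdot (1,-\cot\phi), \qquad \rho \cdot (1,\tan\phi), \qquad \rho \cdot (\cot\psi,1). \]
The third vector has norm $\rho/|\cos\phi|$, which is at most $1$ by~\eqref{eq:angles}. The others have norm $\rho/|\sin\phi|$ or $\rho/|\sin\psi|$, which is also at most $1$. So the assignment is short. The first two inner products along the path are zero, and by~\eqref{eq:angles} the last has absolute value
\[ \rho^2 \cdot \frac{|\cos(\phi-\psi)|}{|\cos\phi \cdot \sin\psi|} \leq 2\rho^2 \cdot \tan\tfrac{\pi}{2k} \leq \eta. \]
By Lemma~\ref{lemma:template}, $A$ is a $\YES$ instance.

Conversely, suppose that $A$ is not a $\NO$ instance. Then the Gram matrix of some vectors in $\R^d$ is $\eps$-close to the template, where $\eps=C\eta=C/k^3$. Let $e_1,\ldots,e_d$ be the vectors of the basis indices, and let $x_v$ be the vector of a vertex $v$ of $H$. For large $k$, the Gram matrix of $e_3,\ldots,e_d$ has eigenvalues at least $1-d\eps \geq \frac14$. So the orthogonal complement of these vectors is a plane, and the projection $x_v'$ of $x_v$ onto it satisfies $\|x_v-x_v'\| \leq 2\sqrt{d} \cdot \eps$. The revealed entry $\rho$ in row $v$ gives $\|x_v\| \geq (\rho-\eps)/\sqrt{1+\eps}$, and hence $\|x_v'\| \geq \rho/2$ for large $k$. For every edge $\{u,v\}$ of $H$, it follows that
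\[ \frac{|\langle x_u',x_v' \rangle|}{\|x_u'\| \cdot \|x_v'\|} \leq \frac{\eps+4d\eps^2}{\rho^2/4} \leq \frac{32C}{k} \leq \sin\tfrac{\pi}{18}. \]
View the direction of $x_v'$ as a point of $\R/\pi\Z$. Along an edge of $H$, it changes by $\frac\pi2$ up to an error of $\frac{\pi}{18}$. Along a path of length three, it therefore changes by $\frac\pi2$ up to an error of $\frac\pi6$. So adjacent vertices of $G$ have directions at distance at least $\frac\pi3$, and splitting $\R/\pi\Z$ into three equal half-open arcs gives a proper $3$-coloring of $G$. The result follows from Item~\ref{itm:KO} of Theorem~\ref{thm:sources}.
\end{proof}

We close with the boundary cases that our proofs leave open. Theorems~\ref{thm:param} and~\ref{thm:noise} do not address $\kappa=1$, and their hardness parts do not cover $\mu=1$. In addition, the algorithm for the bounded problem spends the error $\eps$ on the requirement that the missing entries lie in $[-\theta,\theta]$. We have not determined the threshold of that problem for $\eps=0$.

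\begin{thebibliography}{99}
\small

\bibitem{ALW14} A.~Abboud, K.~Lewi, and R.~Williams. Losing weight by gaining edges. In {\em Proc. ESA}, 2014.

\bibitem{AKK99} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. {\em J. Comput. Syst. Sci.}, 58(1), 1999.

\bibitem{BPR06} S.~Basu, R.~Pollack, and M.-F.~Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BKL99} B.~Berger, J.~Kleinberg, and T.~Leighton. Reconstructing a three-dimensional model with arbitrary errors. {\em J. ACM}, 46(2), 1999.

\bibitem{CR09} E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization. {\em Found. Comput. Math.}, 9(6), 2009.

\bibitem{CSPW11} V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky. Rank-sparsity incoherence for matrix decomposition. {\em SIAM J. Optim.}, 21(2), 2011.

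\bibitem{CH25} D.~Chawin and I.~Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

\bibitem{Collins75} G.~E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In {\em Automata Theory and Formal Languages}, LNCS 33, 1975.

\bibitem{CCJ94} M.~C. Cooper, D.~A. Cohen, and P.~G. Jeavons. Characterising tractable constraints. {\em Artif. Intell.}, 65(2), 1994.

\bibitem{DF95} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. {\em Theor. Comput. Sci.}, 141, 1995.

\bibitem{Edwards86} K.~Edwards. The complexity of colouring problems on dense graphs. {\em Theor. Comput. Sci.}, 43, 1986.

\bibitem{ELV13} M.~Eisenberg-Nagy, M.~Laurent, and A.~Varvitsiotis. Complexity of the positive semidefinite matrix completion problem with a rank constraint. In {\em Discrete Geometry and Optimization}, Springer, 2013.

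\bibitem{FMW26} Y.~Fei, D.~Minzer, and S.~Wang. On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378, 2026.

\bibitem{FGRS26} F.~V. Fomin, P.~A. Golovach, M.~S. Ramanujan, and S.~Saurabh. Algorithms for Euclidean distance matrix completion: Exploiting proximity to triviality. arXiv:2603.19447, 2026.

\bibitem{HMRW14} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz. Computational limits for matrix completion. In {\em Proc. COLT}, 2014.

\bibitem{HKZ11} D.~Hsu, S.~M. Kakade, and T.~Zhang. Robust matrix decomposition with sparse corruptions. {\em IEEE Trans. Inf. Theory}, 57(11), 2011.

\bibitem{KMS98} D.~Karger, R.~Motwani, and M.~Sudan. Approximate graph coloring by semidefinite programming. {\em J. ACM}, 45(2), 1998.

\bibitem{Kirousis93} L.~M. Kirousis. Fast parallel constraint satisfaction. {\em Artif. Intell.}, 64(1), 1993.

\bibitem{KO19} A.~Krokhin and J.~Opr\v{s}al. The complexity of 3-colouring $H$-colourable graphs. In {\em Proc. FOCS}, 2019.

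\bibitem{LLYW} G.~Liu, Q.~Liu, X.-T.~Yuan, and M.~Wang. Matrix completion with deterministic sampling: Theories and methods. arXiv:1805.02313, 2018.

\bibitem{Peeters96} R.~Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. {\em Combinatorica}, 16(3), 1996.

\bibitem{SCPW12} J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. {\em SIAM J. Matrix Anal. Appl.}, 33(4), 2012.

\end{thebibliography}

\end{document}
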